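# Adapting to Unknown Blockwise Smoothness at the Optimal Rate in Vector and Matrix Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance adaptation is believed to accelerate sign and spectral descent by exploiting uneven curvature. Under blockwise smoothness, however, the known nonconvex guarantees for adaptive and non-adaptive methods contain the same term, $\Delta\|\lambda\|_1\|\sigma\|_1^2/\varepsilon^4$. Here $\lambda$ lists the smoothness constants and $\sigma$ the noise levels. We determine how far adaptation can reduce this term. We introduce **MuVA** (**Mu**ltiscale **V**ariance **A**daptation), which shrinks singular values according to their signal-to-noise ratio at every momentum time scale and then takes a matrix sign. Without knowing which directions are sharp, MuVA replaces $\|\lambda\|_1\|\sigma\|_1^2$, up to logarithms, by

$$\Lambda=\Big(\sum_i\lambda_i\Big)^{1/2}\Big(\sum_i\sigma_i^{4/5}\lambda_i^{1/5}\Big)^{5/2}.$$

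For equal noise levels and every smoothness profile, we prove a matching lower bound in high dimension, up to logarithms. It applies to all randomized algorithms that are not told where the constants lie. We also show that on a class of $d\times d$ problems, Muon with any constant hyperparameters needs $\widetilde\Omega(d)$ times more samples than MuVA.

## 1 Introduction

Adam can be read as a sign update damped by a signal-to-noise ratio (SNR) (Balles & Hennig, 2018). Muon replaces the sign by the matrix sign and has no such damping (Jordan et al., 2024). Adding variance adaptation to spectral descent improves language model training (Song et al., 2026; Li et al., 2026; Eschenhagen et al., 2026).

Song et al. (2026) propose an explanation: the adaptive weights reduce the blockwise smoothness that appears in the convergence bound. Their theorems take the weights as given and measure the gradient in a norm that carries the same weights. They therefore leave open whether a fixed stationarity target is reached any sooner. In the unweighted $\ell_1$ or nuclear norm, the bounds for sign descent, AdaGrad and Muon share one noise-dominated term (Bernstein et al., 2018; Liu et al., 2025; Jiang et al., 2025; An et al., 2025).

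*How much of the benefit of knowing the curvature can an optimizer recover from stochastic gradients?*

Table 1 gives the answer. For $\lambda_i=i^{-a}$ with $1<a<3$, the attainable constant is the geometric mean of the standard constant and the one obtained with step sizes tuned to the curvature.

**Table 1.** The factor multiplying $\Delta/\varepsilon^4$ in the sample complexity, for $\sigma_i=1$ and up to logarithms.

| Method | Told where the $\lambda_i$ lie | Factor | $\lambda_i=i^{-2}$ |
|---|---|---|---|
| Known bounds for sign descent and Muon | no | $d^2\sum_i\lambda_i$ | $d^2$ |
| **MuVA (Theorem 4.3)** | no | $(\sum_i\lambda_i)^{1/2}(\sum_i\lambda_i^{1/5})^{5/2}$ | $d^{3/2}$ |
| **Lower bound, all algorithms (Theorem 4.7)** | no | the same | $d^{3/2}$ |
| SGD with tuned coordinate step sizes (Remark 4.8) | yes | $(\sum_i\lambda_i^{1/3})^3$ | $d$ |

We make three contributions.

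*A faster method:* One algorithm attains the constant $\Lambda$ for vectors and matrices. It uses logarithmic batch size, assumes only bounded variance, and never estimates a curvature eigenbasis.

*Optimality:* No algorithm improves on $\Lambda$ in high dimension by more than logarithmic factors. The proof hides the sharp coordinates among the flat ones.

*Separation:* The gain over Muon does not come from slack in the analysis of Muon (Theorem 4.9).

**Organization.** Section 2 fixes notation, Section 3 presents MuVA, and Section 4 states the guarantees. Appendix A discusses related work. Appendices B and C contain the proofs.

## 2 Preliminaries

**Notation.** The parameter $X$ is a list of blocks $X^{(j)}\in\mathbb R^{n_j\times m_j}$, and $d=\sum_jn_j$. We write $\|X\|_*$ for the sum of the nuclear norms of the blocks. A vector is a list of $1\times1$ blocks, in which case $\|\cdot\|_*$ is the $\ell_1$ norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

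**Scale-Invariant Descent.** For a compact singular value decomposition $A=U\operatorname{diag}(s_i)V^T$, define

$$\operatorname{msign}(A)=UV^T,\qquad \operatorname{soft}_\tau(A)=U\operatorname{diag}\big((s_i-\tau)_+\big)V^T.$$

Both maps act block by block. With a minibatch gradient $G_t$ and $M_0=0$, Muon is

$$M_t=(1-\alpha)M_{t-1}+\alpha G_t,\qquad X_{t+1}=X_t-\eta\operatorname{msign}(M_t).\tag{1}$$

On vectors, and on diagonal matrices, this is Signum.

## 3 Our Methods

### 3.1 Connection to Signum

Signum averages all coordinates over the same window $1/\alpha$. Suppose instead that coordinate $i$, with smoothness $\lambda_i$ and noise $\sigma_i$, had its own window $B_i$. The noise in the momentum would be about $\sum_i\sigma_iB_i^{-1/2}$. Its drift would be about $\eta(\|\lambda\|_1\sum_i\lambda_iB_i^2)^{1/2}$. This suggests $B_i\propto(\sigma_i/\lambda_i)^{2/5}$, which explains the exponents in $\Lambda$.

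These windows depend on the unknown $\lambda_i$. We therefore keep a momentum $M^k$ for each window $2^k$ and write

$$M^0=M^K+\sum_{k<K}(M^k-M^{k+1}).$$

We call each difference a *band*. An entry $s$ of a band is multiplied by the SNR weight $(1-\tau_k/|s|)_+$, where $\tau_k$ is the noise level of that band.

### 3.2 Matrix Extension

For matrices, we apply the same weights to singular values:

$$X_{t+1}=X_t-\eta\underbrace{\operatorname{msign}}_{\text{scale-invariant update}}\Big(M_t^K+\sum_{k<K}\underbrace{\operatorname{soft}_{\tau_k}}_{\text{variance adaptation}}(M_t^k-M_t^{k+1})\Big).$$

The next standard inequality is the reason no eigenbasis is needed. Thresholding competes with every choice of directions to keep.

**Proposition 3.1.** *If $\|E\|_{\rm op}\le\tau$, then for all matrices $D$ and $D_0$,*

$$\|\operatorname{soft}_\tau(D+E)-D\|_*\le4\tau\operatorname{rank}(D_0)+2\|D-D_0\|_*.$$

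### 3.3 Implementation

To handle noise with only a second moment, we run $q$ copies of each momentum and take a median. For each of $q$ matrices, find the smallest operator-norm ball centered at it that contains more than half of them. Let $\operatorname{med}$ return the center with the least radius, breaking ties by index.

> **Algorithm 1: MuVA**
>
> **Input:** $X_1$, step size $\eta$, horizon $T\ge2$, confidence $\delta\in(0,1)$, noise levels $\sigma^{(j)}$.
>
> Set $K=\lceil\log_2T\rceil$, $p=2+2\ln d$, $q=\lceil\log_2(dT(K+1)/\delta)\rceil$ and $\alpha_{k,t}=\max(2^{-k},1/t)$. Start all momenta at zero.
>
> For $t=1,\dots,T$, draw independent stochastic gradients $G_t^1,\dots,G_t^q$ at $X_t$. Then, in each block $j$:
>
> 1. $M_t^{k,r}=(1-\alpha_{k,t})M_{t-1}^{k,r}+\alpha_{k,t}G_t^r$ for $0\le k\le K$ and $r\le q$.
> 2. $M_t^k=\operatorname{med}(M_t^{k,1},\dots,M_t^{k,q})$.
> 3. $\widetilde M_t=M_t^K+\sum_{k<K}\operatorname{soft}_{\tau_k}(M_t^k-M_t^{k+1})$, where $\tau_k=40\sigma^{(j)}\sqrt{p\,2^{-k}}$.
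> 4. $X_{t+1}=X_t-\eta\operatorname{msign}(\widetilde M_t)$.

MuVA stores $q(K+1)$ buffers and needs upper bounds on the noise levels. Its only tuned parameter is the scalar $\eta$. We have not optimized the constants, and we report no experiments.

## 4 Analysis

**Assumption 4.1 (Blockwise Smoothness).** We have $f(X_1)-\inf f\le\Delta$. There are positive definite matrices $L^{(j)}\in\mathbb R^{n_j\times n_j}$ such that, for all $X,Y$,

$$\|\nabla f(X)-\nabla f(Y)\|_{L^{-1}}\le\|X-Y\|_L,\qquad\text{where }\|D\|_L^2=\sum_j\operatorname{Tr}\big(D^{(j)T}L^{(j)}D^{(j)}\big).$$

For vectors this is the two-sided condition of Bernstein et al. (2018). Song et al. (2026) assume only the upper quadratic bound that it implies.

**Assumption 4.2.** Each query at $X$ uses fresh randomness and returns $G$ with $\mathbb E G=\nabla f(X)$ and $\mathbb E\|G^{(j)}-\nabla f(X)^{(j)}\|_{\rm op}^2\le(\sigma^{(j)})^2$ for every block.

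Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of all the $L^{(j)}$. Let $\sigma_i$ be the noise level of the block containing $\lambda_i$. Put

$$Q=\sum_i\sigma_i^{4/5}\lambda_i^{1/5},\qquad\Lambda=\|\lambda\|_1^{1/2}Q^{5/2}.$$

By Hölder's inequality, $\Lambda\le\|\lambda\|_1\|\sigma\|_1^2$, with equality only when $\sigma$ is proportional to $\lambda$.

### 4.1 Convergence result for MuVA

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, for every $\eta>0$, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T\|\nabla f(X_t)\|_*\le\frac{\Delta}{\eta T}+\frac{\eta\|\lambda\|_1}{2}+332K(p\eta\Lambda)^{1/3}+80\|\sigma\|_1\sqrt{\frac pT}.$$

Taking $\eta=c\min\{\varepsilon/\|\lambda\|_1,\ \varepsilon^3/(K^3p\Lambda)\}$ gives the sample complexity.

**Corollary 4.4.** *With probability at least $1-\delta$, MuVA reaches average gradient norm $\varepsilon$ using*

$$\widetilde O\Big(\frac{\Delta\Lambda}{\varepsilon^4}+\frac{\Delta\|\lambda\|_1+\|\sigma\|_1^2}{\varepsilon^2}\Big)$$

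*stochastic gradients.*

**Remark 4.5.** The theorem also holds for block norms $\operatorname{Tr}(D^TLD)+\operatorname{Tr}(DRD^T)$, with $\lambda$ listing the eigenvalues of both $L$ and $R$. This covers entrywise smoothness constants bounded by $a_i+b_l$ in any fixed, unknown pair of orthonormal bases.

### 4.2 Lower bound for all algorithms

As in Carmon et al. (2020) and Arjevani et al. (2023), the lower bound requires the dimension to be large. We increase the dimension in a way that preserves the smoothness profile.

**Definition 4.6 (Refinement).** Let $\lambda_1\ge\dots\ge\lambda_d>0$ have a common noise level $\sigma>0$. The *$N$-fold refinement* replaces each $\lambda_i$ by $N$ copies of $\lambda_i/N$, each with noise level $\sigma/N$.

Refinement leaves $\|\lambda\|_1$, $\|\sigma\|_1$, $\Lambda$ and $\sum_i\sigma_i^{2/3}\lambda_i^{1/3}$ unchanged.

**Theorem 4.7.** *There is an absolute constant $c_0>0$ with the following property. Fix a profile as in Definition 4.6, and suppose*

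$$\varepsilon^2\le\frac{c_0\Delta\lambda_1}{d^4},\qquad T\le\frac{c_0}{(1+\ln d)^3}\cdot\frac{\Delta\Lambda}{\varepsilon^4}.$$

*Let $N$ be even and at least a fixed polynomial in $d$, $\Delta\|\lambda\|_1/\varepsilon^2$ and $\ln(2T)$. Consider any randomized algorithm that makes $T$ stochastic gradient queries in $\mathbb R^{dN}$.*

*Then there are a function and an oracle satisfying Assumptions 4.1 and 4.2, for some ordering of the refined constants, such that with probability at least $1/2$ every query point has $\|\nabla f\|_1>\varepsilon$. The same holds in the nuclear norm for a single $dN\times dN$ block.*

The algorithm may know $\Delta$, $\sigma$ and the entire profile. Its output is counted as one of its queries.

*Proof Sketch:* The argument has three steps.

1. **A chain.** We build a function with many links that must be discovered in order. Noise delays each discovery.
2. **A disguise.** Each link appears to be a strongly curved function $\varphi(y)$ of an average $y$ over many coordinates. Most of these coordinates must be flat. We therefore replace $\varphi(y)$ by a bounded version of $\varphi(z)+\varphi'(z)(y-z)$, where $z$ averages over a hidden set of sharp coordinates. The replacement is almost linear in $y$.
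3. **A coupling.** An algorithm that does not know the hidden set only visits points with $y\approx z$. At those points the two gradients almost agree, and the oracle conceals the difference. ∎

**Remark 4.8.** Knowing the ordering does help. Let $A=\sum_i\lambda_i^{1/3}$, and run SGD with steps $\eta_i=\eta\lambda_i^{-1/3}\le1/\lambda_i$. The usual descent argument bounds the time average of $\mathbb E\sum_i\eta_i(\partial_if)^2$ by $2\Delta/T+\sigma^2\eta^2A$. By Cauchy–Schwarz, the average of $\mathbb E\|\nabla f\|_1^2$ is at most $A/\eta$ times this. Thus $O(\Delta\sigma^2A^3/\varepsilon^4)$ samples suffice for small $\varepsilon$, in every refinement.

### 4.3 Lower bound for Muon

Consider one $d\times d$ block, with $d\ge2$, noise level $\sigma>0$ and $L=\operatorname{diag}(1,d^{-5},\dots,d^{-5})$. Here $\Lambda\le8\sigma^2$, so MuVA needs $\widetilde O(\Delta\sigma^2/\varepsilon^4)$ samples for small $\varepsilon$.

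**Theorem 4.9.** *Let $\varepsilon^2\le c\Delta/d^4$. Fix $\eta>0$, $\alpha\in(0,1]$, a batch size $b$ and a horizon $T$. Suppose that Muon achieves $\mathbb E\frac1T\sum_t\|\nabla f(X_t)\|_*\le\varepsilon$ on every problem in this class. Then*

$$bT\ge c\,d\,\Delta\sigma^2/\varepsilon^4.$$

# Appendix

## A Related Work

**Adaptive Spectral Descent.** Song et al. (2026) apply adaptive weights after the matrix sign. Li et al. (2026) apply entrywise weights before it. Zhang & Yu (2026) leave open when their adaptive scaling provably improves on Muon. Tao et al. (2026) prove matching bounds for Muon under a single operator-norm smoothness constant. Our rates depend on the whole smoothness profile.

**Unknown Curvature.** Kunstner et al. (2023) compete with the best coordinate step sizes, within a factor $\sqrt{2d}$, for strongly convex functions with exact oracles. Our setting is stochastic and nonconvex.

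**Estimation.** Soft-thresholding at dyadic scales is wavelet shrinkage (Donoho, 1995), which Baby & Wang (2019) use for online forecasting. Koltchinskii et al. (2011) analyze singular value thresholding at the noise level. The metric median goes back to Nemirovski and Yudin; see Hsu & Sabato (2016). Lucas et al. (2019) combine several momenta linearly. Our reduction from descent to gradient tracking follows Cutkosky & Mehta (2020).

**Lower Bounds.** Randomly embedded chains with clipped inputs come from Carmon et al. (2020). Rarely revealed gradient terms and smooth progress indicators come from Arjevani et al. (2023). Hiding a subset behind a symmetric function is familiar from submodular optimization (Vondrák, 2013). Our additions are the disguise (4) and a chain on which it costs little function value. The third instance in Appendix C.3 uses the skewed noise of Karimireddy et al. (2019).

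## B Proofs for Section 3

### B.1 Proof for Proposition 3.1

Let $\widehat D=\operatorname{soft}_\tau(D+E)$ and $r=\operatorname{rank}(D_0)$. Thresholding moves a matrix by at most $\tau$ in operator norm, so $\|\widehat D-D\|_{\rm op}\le2\tau$. Weyl's inequality gives $s_i(\widehat D)\le s_i(D)$.

The nuclear distance from a matrix to the matrices of rank at most $r$ is $\sum_{i>r}s_i$. Hence

$$\sum_{i>2r}s_i(\widehat D-D)\le\sum_{i>r}s_i(\widehat D)+\sum_{i>r}s_i(D)\le2\|D-D_0\|_*.$$

The first $2r$ singular values contribute at most $4r\tau$. ∎

## C Proofs for Section 4

### C.1 Proof for Theorem 4.3

Fix $k$ and $t$. Then $M_t^{k,r}=\sum_{s\le t}w_sG_s^r$ for deterministic weights $w_s\ge0$ that sum to one. Induction on $t$ gives

$$\max_sw_s\le\alpha_{k,t},\qquad\sum_sw_s(t-s)\le2^k-1.$$

Let $\overline M_t^k=\sum_sw_s\nabla f(X_s)$. In particular, $\overline M_t^0=\nabla f(X_t)$.

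**Step 1: Noise.** For the Schatten norm with $p\ge2$, a fixed matrix $A$ and a centered random matrix $Z$ satisfy

$$\mathbb E\|A+Z\|_p^2\le\|A\|_p^2+(p-1)\,\mathbb E\|Z\|_p^2$$

(Ball et al., 1994; Ricard & Xu, 2016). Our choice of $p$ gives $\|Z\|_p^2\le e\|Z\|_{\rm op}^2$ in every block.

Fix a block with noise level $\sigma>0$, and let $Z_s^r$ be the noise in $G_s^r$. By the inequality above,

$$Y_s^r=\Big\|\sum_{s'\le s}w_{s'}Z_{s'}^r\Big\|_p^2+ep\sigma^2\sum_{s<s'\le t}w_{s'}^2$$

is a nonnegative supermartingale in $s$, and $Y_0^r\le v:=ep\sigma^2\alpha_{k,t}$.

The $q$ samples at each step are independent given the past. So $\prod_{r\in I}Y_s^r$ is also a supermartingale for every set $I$ of copies. By Markov's inequality, all copies in $I$ have operator-norm error above $4\sqrt v$ with probability at most $16^{-|I|}$. Thus at least half of the copies fail with probability at most $2^q16^{-q/2}=2^{-q}$.

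Suppose more than half of the copies are within $4\sqrt v$ of $\overline M_t^k$. The ball selected by $\operatorname{med}$ then has radius at most $8\sqrt v$ and contains one of them. A union bound shows that, with probability at least $1-\delta$, for all blocks and all $k,t$,

$$\|(M_t^k-\overline M_t^k)^{(j)}\|_{\rm op}\le20\sigma^{(j)}\sqrt{p\alpha_{k,t}}.\tag{2}$$

Noiseless blocks satisfy (2) trivially. We work on this event.

**Step 2: One band.** Every step has $\|X_{t+1}-X_t\|_L\le\eta\|\lambda\|_1^{1/2}$. Smoothness and the bound on the weights give $\|\overline M_t^k-\nabla f(X_t)\|_{L^{-1}}\le2^k\eta\|\lambda\|_1^{1/2}$. The noiseless band $D=\overline M_t^k-\overline M_t^{k+1}$ therefore satisfies

$$\|D\|_{L^{-1}}\le3\cdot2^k\eta\|\lambda\|_1^{1/2}.$$

If $2^k\ge t$, both $D$ and the observed band are zero. Otherwise (2) shows that, in each block, they differ by at most $\tau_k$ in operator norm.

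For $\mu>0$, let $I=\{i:\lambda_i>\mu\sigma_i\}$. Then

$$\sum_{i\in I}\sigma_i\le\mu^{-1/5}Q,\qquad\sum_{i\notin I}\lambda_i\le\mu^{4/5}Q.$$

Let $\Pi$ project each block onto its eigenvectors indexed by $I$. The inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ and Cauchy–Schwarz over blocks give

$$\|D-\Pi D\|_*\le\Big(\sum_{i\notin I}\lambda_i\Big)^{1/2}\|D\|_{L^{-1}}.$$

Apply Proposition 3.1 in each block with $D_0=\Pi D$, and set $\nu=2^k\mu^{2/5}$. We obtain

$$\|\operatorname{soft}_{\tau_k}(M_t^k-M_t^{k+1})-D\|_*\le160\,Q\sqrt{p/\nu}+6\nu\eta\sqrt{\|\lambda\|_1Q}.$$

The left side does not depend on $\nu$. Optimizing over $\nu>0$ bounds it by $166(p\eta\Lambda)^{1/3}$.

**Step 3: Descent.** The noiseless bands and $\overline M_t^K$ sum to $\nabla f(X_t)$. Since $\alpha_{K,t}=1/t$,

$$\|\widetilde M_t-\nabla f(X_t)\|_*\le166K(p\eta\Lambda)^{1/3}+20\|\sigma\|_1\sqrt{p/t}.$$

For all $A,B$ we have $\langle A,\operatorname{msign}B\rangle\ge\|A\|_*-2\|A-B\|_*$. Smoothness then gives

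$$f(X_{t+1})\le f(X_t)-\eta\|\nabla f(X_t)\|_*+2\eta\|\widetilde M_t-\nabla f(X_t)\|_*+\tfrac12\eta^2\|\lambda\|_1.$$

Sum over $t$ and divide by $\eta T$. ∎

For Remark 4.5, write the band as $D=L^{1/2}Y+Y'R^{1/2}$, where $\|Y\|_F^2+\|Y'\|_F^2$ equals its squared dual norm. In Step 2, form $D_0$ by projecting the first term on the left and the second on the right. The rest is unchanged.

### C.2 Proof for Theorem 4.7

**Step 1: Two levels of curvature.** Let $b$ maximize $i\lambda_i$, and let $a$ maximize $i^5\lambda_i$. For $i<b$ we have $i^5\lambda_i<b^5\lambda_b$, so $a\ge b$. Define

$$\bar\lambda=\sqrt{a\lambda_a\,b\lambda_b},\qquad\kappa=\sqrt{\frac{b\lambda_b}{a\lambda_a}}\in[1,d^2],\qquad H=\lfloor c_1\Delta\bar\lambda/\varepsilon^2\rfloor,$$

where $c_1$ is a small absolute constant. Summing the bounds $\lambda_i\le b\lambda_b/i$ and $\lambda_i^{1/5}\le a\lambda_a^{1/5}/i$ gives

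$$\Lambda\le(1+\ln d)^3\sigma^2a^2\bar\lambda.\tag{3}$$

Also $\bar\lambda/\kappa=a\lambda_a\ge\lambda_1/d^4$. Hence $H\ge\kappa$ when $c_0\le c_1/2$.

**Step 2: The chain and its disguise.** Fix the following smooth functions.

- The gate $\psi:\mathbb R\to[0,1]$ is even. It equals $0$ for $|t|\le\frac14$ and $1$ for $|t|\ge\frac12$.
- The ramp $\Theta$ is odd and nondecreasing. It vanishes for $|t|\le\frac18$, has $\Theta'\ge1$ for $\frac14\le|t|\le\frac12$, and has $\Theta'=0$ for $|t|\ge1$.
- The link is $\varphi(y,w)=C_1\tanh y+\psi(y)\tanh w$. We take $C_1$ large enough that $\partial_1\varphi\ge1$ whenever $|y|\le\frac12$.

For $w,y\in\mathbb R^H$, with the convention $w_0=1$, set

$$E_j=\sum_{l=j}^H\psi(w_l),\qquad\chi_j(w)=\psi(w_{j-1})\big(1-\psi(E_j)\big),$$

$$F(w,y)=-C_2\sum_{j=1}^H\Theta(w_j)-\sum_{j=1}^H\chi_j(w)\varphi(y_j,w_j).$$

Define $\widetilde F(w,y,z)$ by replacing each $\varphi(y_j,w_j)$ with

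$$\varphi(z_j,w_j)+\partial_1\varphi(z_j,w_j)\;\kappa\sin\frac{y_j-z_j}{\kappa}.\tag{4}$$

**Lemma C.1.** *For a sufficiently large absolute constant $C_2$, the following hold.*

*(a) $\|\nabla F\|_\infty\le C$, $\|\nabla^2F\|_{\rm op}\le C$ and $|\langle\nabla F,(w,y)\rangle|\le CH$.*

*(b) $|\widetilde F|\le CH$ and $\|\nabla\widetilde F\|_\infty\le C\kappa$. The second derivative of $\widetilde F$ in direction $(\dot w,\dot y,\dot z)$ has absolute value at most*

$$C\big(\kappa\|\dot w\|_2^2+\kappa^{-1}\|\dot y\|_2^2+\kappa\|\dot z\|_2^2\big).$$

*(c) $\nabla\widetilde F(w,y,y)=(\nabla F(w,y),0)$.*

*(d) If $|w_H|\le\frac18$, then $\|\nabla F\|_\infty\ge\frac12$.*

*(e) On the set where $|w_l|,|y_l|\le\frac18$ for all $l>j$, the gradient $\nabla F$ depends only on $w_1,\dots,w_j,y_1,\dots,y_{j+1}$. Its entries for all other variables vanish.*

*Proof.* We first show that the derivatives in direction $\dot w$ satisfy

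$$\sum_j|\chi_j^{(i)}|\le C\|\dot w\|_2^i,\qquad i=0,1,2.\tag{5}$$

Let $j_0\le H+1$ be the least index with $E_{j_0}<1$, where $E_{H+1}=0$. For $j<j_0$, the function $\chi_j$ vanishes near $w$. For the remaining indices we use $\sum_{l\ge j_0-1}\psi(w_l)\le2$.

Since $\psi\ge0$ and $\psi''$ is bounded, $\psi'^2\le C\psi$. Therefore

$$\sum_{l\ge j_0-1}|\psi'(w_l)\dot w_l|\le C\|\dot w\|_2,\qquad\sum_l|\psi''(w_l)|\dot w_l^2\le C\|\dot w\|_2^2.$$

These sums also bound the first two derivatives of each $E_j$ with $j\ge j_0$. The product rule gives (5).

The function $\varphi$ and its derivatives are bounded. Expression (4), divided by $\kappa$, is a function of $(w_j,y_j/\kappa,z_j)$ whose value and first two derivatives are bounded by absolute constants. Together with (5) and $\kappa\le H$, this proves (b) and the first two claims of (a). The last claim of (a) holds because $\psi'$ and $\Theta'$ have compact support and $t\tanh't$ is bounded. Differentiating (4) at $y_j=z_j$ gives (c).

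For (d), suppose first that some $|w_l|$ lies in $[\frac14,\frac12]$. Then (5) gives $-\partial_{w_l}F\ge C_2-C\ge1$, where this $C$ does not depend on $C_2$.

Otherwise every $\psi(w_l)$ is locally constant and equal to $0$ or $1$. Let $j-1\ge0$ be the last index with $\psi(w_{j-1})=1$. Then $j\le H$ and $|w_j|<\frac14$. Locally, $\chi_j=1$ and all other $\chi_l$ vanish. If $|y_j|\le\frac12$, then $-\partial_{y_j}F\ge1$. If $|y_j|>\frac12$, then $-\partial_{w_j}F\ge\tanh'(\frac14)\ge\frac12$.

For (e), the functions $\psi,\psi',\Theta,\Theta'$ vanish at $w_l$ and $y_l$ for all $l>j$. Thus $\chi_l$ and its gradient vanish for $l>j+1$, and link $j+1$ reduces to $C_1\tanh y_{j+1}$. ∎

**Step 3: The embedding.** Fix disjoint coordinate sets $P$ and $S$ with $|P|=bN/2$ and $|S|=aN-bN/2$. Let $B$ be a uniformly random subset of $S$ of size $bN/2$.

Assign the $bN$ largest refined constants to $P\cup B$, and the next $(a-b)N$ to $S\setminus B$. They are at least $\lambda_b/N$ and $\lambda_a/N$, respectively. The function will not depend on the other coordinates.

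Independently, draw uniform vectors $u_i\in\{\pm1\}^H$ for $i\in P\cup S$. We regard them as the rows of a matrix with $H$ columns. Let $\mathcal E$ be the event that, for each $I\in\{P,S,B\}$, the off-diagonal entries of $|I|^{-1}\sum_{i\in I}u_iu_i^T$ are at most $1/(2H)$ in absolute value.

Let $R=C_3\kappa^2H$ with $C_3$ large. We use two more smooth functions to control distant queries.

- The clip $\rho$ is odd, with $\rho(t)=t$ for $|t|\le2R$, $0\le\rho'\le1$, $|\rho|\le3R$ and $|\rho''|\le C/R$.
- The penalty $r$ is even and convex, vanishes for $|t|\le R$, and has $r''\le CH/R$. For $|t|\ge2R$ it satisfies $|r'(t)|\ge\sup\|\nabla F\|_1$.

Let $w(x)$, $y(x)$ and $z(x)$ be the averages of $\rho(x_i)u_i$ over $P$, $S$ and $B$, respectively. Let $\operatorname{pen}(x)$ be the sum of the averages of $r(x_i)$ over $P$ and over $S$. Set

$$h=\widetilde F(w,y,z)+\operatorname{pen},\qquad\bar h=F(w,y)+\operatorname{pen}.$$

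The objective will be a rescaling of $h$. The algorithm will see only $\bar h$, which does not depend on $B$.

*Smoothness.* On $\mathcal E$, the derivative in direction $v$ of the average over $I$ has squared norm at most $2|I|^{-1}\sum_{i\in I}v_i^2$. The terms involving $\rho''$ and $r''$ contribute at most $C\kappa HR^{-1}|I|^{-1}\sum_{i\in I}v_i^2$. Lemma C.1(b) now gives

$$|v^T\nabla^2h\,v|\le\frac CN\Big(\frac\kappa b\sum_{i\in P\cup B}v_i^2+\frac1{\kappa a}\sum_{i\in S\setminus B}v_i^2\Big).$$

Put $f(x)=64\varepsilon\ell\,h(x/\ell)$, where $\ell=C_4\varepsilon/\bar\lambda$. We have $\bar\lambda\kappa/b=\lambda_b$ and $\bar\lambda/(\kappa a)=\lambda_a$, so $f$ has the required smoothness for large $C_4$. Moreover, $f(0)-\inf f\le C\varepsilon^2H/\bar\lambda\le\Delta$ for small $c_1$. We take $0$ as the starting point and work with $h$ from now on.

*Large gradients.* We claim that, on $\mathcal E$,

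$$|w_H(x)|\le\tfrac18\quad\Longrightarrow\quad\|\nabla\bar h(x)\|_1\ge\tfrac1{32}.\tag{6}$$

Let $\omega_i=\langle u_i,\nabla_wF\rangle$ for $i\in P$, and $\omega_i=\langle u_i,\nabla_yF\rangle$ for $i\in S$. Write $[\,\cdot\,]$ for the sum of the averages over $P$ and $S$. Correlate $\omega$ with the column belonging to the largest entry of $\nabla F$. The event $\mathcal E$ and Lemma C.1(d) give $[|\omega|]\ge\frac12\|\nabla F\|_\infty\ge\frac14$.

For $i\in I\in\{P,S\}$,

$$|I|\,\partial_i\bar h=\rho'(x_i)\omega_i+r'(x_i)=\omega_i+\operatorname{sign}(x_i)\mu_i,$$

where $\mu_i\ge0$, and $\mu_i=0$ unless $|x_i|>R$. Multiply by $\rho(x_i)$ and average. By Lemma C.1(a),

$$3R\|\nabla\bar h\|_1\ge\langle\nabla F,(w,y)\rangle+R[\mu]\ge R[\mu]-CH.$$

Hence $\frac14\le\|\nabla\bar h\|_1+[\mu]\le4\|\nabla\bar h\|_1+CH/R$. This proves (6) for large $C_3$.

*Two comparisons.* Parts (b) and (c) of Lemma C.1 give

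$$\max\big\{\|\nabla h-\nabla\bar h\|_1,\ N\|\nabla h-\nabla\bar h\|_\infty\big\}\le C\kappa H\|y-z\|_\infty.\tag{7}$$

Let $\bar h_J$ be $\bar h$ with all columns after the $J$-th replaced by zero. Let $j(x)$ be the largest $l$ with $\max(|w_l(x)|,|y_l(x)|)>\frac18$, or $0$ if there is none. If $j=j(x)<H$, parts (a) and (e) give

$$\nabla\bar h_J(x)=\nabla\bar h(x)\ \text{ for }J>j,\qquad\|\nabla\bar h(x)-\nabla\bar h_j(x)\|_\infty\le\frac C{aN}+\frac{C\sqrt H\,|y_{j+1}(x)|}N.\tag{8}$$

The first term in the bound comes from column $j+1$, which contributes only on $S$. The second comes from setting $y_{j+1}=0$ in the other partial derivatives.

**Step 4: The oracle.** The noise allowance for $h$ is $\varsigma=\sigma/(64\varepsilon N)$. For a vector $v\ne0$ and a uniform seed $\xi\in[0,1]$, define

$$\pi(v)=\min\{1,4\|v\|_\infty^2/\varsigma^2\},\qquad\mathcal R_\xi(v)=\frac{v}{\pi(v)}\mathbf 1\{\xi\le\pi(v)\}.$$

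Set $\mathcal R_\xi(0)=0$. Then $\mathbb E\mathcal R_\xi(v)=v$ and $\mathbb E\|\mathcal R_\xi(v)-v\|_\infty^2\le\varsigma^2/4$.

With $j=j(x)$ and independent seeds $\xi,\xi'$, the oracle returns

$$\nabla\bar h_j(x)+\mathcal R_\xi\big(\nabla\bar h(x)-\nabla\bar h_j(x)\big)+\mathcal R_{\xi'}\big(\nabla h(x)-\nabla\bar h(x)\big).\tag{9}$$

This is unbiased. The second moment of its error in the $\ell_\infty$ norm is at most $\varsigma^2$, so Assumption 4.2 holds after rescaling.

**Step 5: The coupling.** Set

$$\pi_0=\frac{C_5\varepsilon^2}{a^2\sigma^2},\qquad\zeta=\frac{c_2}{a\kappa H^{3/2}},$$

with $C_5$ large and $c_2$ small. By (3), $T\pi_0\le H/10$ when $c_0$ is small.

We define an *ideal run* that uses the same seeds and the same internal randomness as the real run. Let $J_t$ be the number of $s\le t$ with $\xi_s\le\pi_0$. At its query $x_t$, compute $\hat\jmath$ as we computed $j(x_t)$, but from the first $J_{t-1}$ columns only. Answer with

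$$\nabla\bar h_{\hat\jmath}(x_t)+\mathcal R_{\xi_t}\big(\nabla\bar h_{J_t}(x_t)-\nabla\bar h_{\hat\jmath}(x_t)\big).$$

Given the seeds and the internal randomness, $x_t$ depends only on the first $J_{t-1}$ columns. It is therefore independent of the later columns. Jointly with all the columns, it is independent of $B$. Consider three events for this run.

1. $J_T<H$.
2. $\xi_t'>1/(10T)$ for every $t$.
3. $\mathcal E$ holds. For every $t$, we have $\|y(x_t)-z(x_t)\|_\infty\le\zeta$, and $|w_l(x_t)|,|y_l(x_t)|\le\zeta$ for all $l>J_{t-1}$.

Each of the first two fails with probability at most $1/10$. For the third, apply Hoeffding's inequality to the random signs and to the sampling of $B$ without replacement. It fails with probability at most $1/10$ once $N\ge CR^2\zeta^{-2}\ln(2HT)$. Since $a\le d$, $\kappa\le d^2$ and $H\le\Delta\|\lambda\|_1/\varepsilon^2$, this threshold has the form claimed.

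On all three events, the two runs coincide. To see this, suppose they agree up to the query $x_t$. Event 3 gives $j(x_t)=\hat\jmath\le J_{t-1}$. By (7),

$$\pi\big(\nabla h(x_t)-\nabla\bar h(x_t)\big)\le C(a\kappa H\zeta)^2\pi_0\le\frac1{10T}.$$

So the last term of (9) vanishes. There are two cases for the other terms.

- If $J_t>\hat\jmath$, the answers agree by the equality in (8).
- Otherwise $J_t=J_{t-1}=\hat\jmath$, so $\xi_t>\pi_0$ and $|y_{\hat\jmath+1}|\le\zeta$. The inequality in (8) gives $\pi(\nabla\bar h-\nabla\bar h_{\hat\jmath})\le\pi_0$. Both answers equal $\nabla\bar h_{\hat\jmath}(x_t)$.

Thus, with probability at least $7/10$, the event $\mathcal E$ holds and every real query has $|w_H|\le\zeta$ and $\|y-z\|_\infty\le\zeta$. By (6) and (7), each such query has $\|\nabla h\|_1>1/64$, which means $\|\nabla f\|_1>\varepsilon$. Averaging yields a fixed choice of the signs and of $B$ that satisfies $\mathcal E$ and has the same guarantee.

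For matrices, use $X\mapsto f(\operatorname{diag}X)$ with diagonal $L$ and diagonal noise. The nuclear and operator norms of a diagonal matrix are the $\ell_1$ and $\ell_\infty$ norms of its diagonal, so both assumptions and the conclusion transfer. ∎

### C.3 Proof for Theorem 4.9

We use four functions of the diagonal entries, all started at zero. On each of them Muon is Signum. We write $x_t$ and $m_t$ for the iterate and momentum in the coordinate under discussion. Put $\beta=1-\alpha$, $\alpha'=\max(\alpha,1/T)$ and $B=b/\alpha'$.

**A long slope forces $\eta T\ge\Delta/(8\varepsilon)$.** Take a noiseless function of the first coordinate with derivative $4\varepsilon$ on $[-\Delta/(8\varepsilon),\infty)$. To the left, let the derivative fall to zero at unit rate. Its gap is at most $\Delta$. The iterate must leave this interval, which gives the claim and also $T\ge2$.

**A quadratic forces $\eta\le3\varepsilon$.** Take $\frac12(x-x_0)^2$ in the first coordinate, without noise. For all but finitely many small $x_0$, the momentum is nonzero at every step up to $T$. Consecutive gradients then differ by $\eta$, so their average magnitude is at least $\eta/3$.

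**Skewed noise forces $B\ge cd^2\sigma^2/\varepsilon^2$.** Let $g=4\varepsilon/(d-1)$ and $\theta=4g^2/\sigma^2$. If $\theta>1$, the claim follows from $B\ge1$.

Otherwise, in each of the last $d-1$ coordinates use a function $\phi$ with $\phi'=g$ on $[0,\infty)$. To the left, let $\phi'$ fall to zero at rate $d^{-5}$. The total gap is at most $16\varepsilon^2d^4\le\Delta$. A sample returns

$$-g+(\phi'(x)+g)Z/\theta,$$

where $Z$ is Bernoulli$(\theta)$ and shared by the coordinates. This oracle satisfies Assumption 4.2.

If $m_t\ge0$, then the numbers $2\alpha\beta^{t-s}/(\theta b(1-\beta^t))$ sum to at least one. Here the sum runs over the samples with $Z=1$, and $s\le t$ is the step of the sample. Their square roots then also sum to at least one. Taking expectations,

$$\Pr(m_t\ge0)\le\sqrt{\frac{2\alpha\theta b}{1-\beta^t}}\sum_{s\le t}\beta^{(t-s)/2}\le\sqrt{8\theta b/\alpha}.$$

The event $x_t<0$ requires $m_s\ge0$ at more than half of the earlier steps. It also requires at least one sample with $Z=1$. Hence

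$$\Pr(x_t<0)\le\min\{2\sqrt{8\theta b/\alpha},\ \theta bT\}.$$

If $\theta B\le1/128$, this probability is at most $1/2$, so $\mathbb E\|\nabla f(X_t)\|_*\ge2\varepsilon$ for every $t$. Therefore $B>1/(128\theta)$.

**A periodic function forces $\eta\le C\varepsilon^2b/(\sigma\sqrt B)$.** Let $A=300\varepsilon$, and take $f=A^2(1-\cos(x/A))$ in the first coordinate. With probability $1/(2B)$, add a spike $\pm\sigma\sqrt B$ of random sign to a sample.

Suppose $\eta>C_6A^2b/(\sigma\sqrt B)$ for a large constant $C_6$. The lower bound on $B$ gives $\eta/\alpha'\ge100A$. Since $\eta\le A$, the integer $W=\lfloor1/(4\alpha')\rfloor$ satisfies

$$W\ge\frac1{5\alpha'},\qquad\eta W\ge20A,\qquad W\le\frac T4,\qquad\beta^W\ge\frac34.$$

Call $t\le T-W$ *marked* if batch $t$ has exactly one spike, its sign agrees with the rest of $m_t$, and the next $W$ batches have no spike. Each such $t$ is marked with probability at least $\alpha'/8$. At a marked time, $|m_t|\ge\alpha\sigma\sqrt B/b>C_6\alpha A^2/\eta$.

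While the momentum keeps its sign, the iterates form an arithmetic progression with step $\eta$. By summation by parts, the new gradients contribute at most $\alpha A/\sin(\eta/(2A))\le4\alpha A^2/\eta$ to the momentum. The sign therefore persists for $W$ steps, and

$$\sum_{i=1}^W|f'(x_{t+i})|\ge A\sum_{i=1}^W\sin^2(x_{t+i}/A)\ge A\Big(\frac W2-\frac A\eta\Big)\ge\frac{AW}4.$$

The windows following marked times are disjoint. The expected average gradient is thus at least $\frac34\cdot\frac{\alpha'}8\cdot\frac{AW}4\ge\frac{3A}{640}>\varepsilon$, a contradiction.

Combining the first, fourth and third conclusions,

$$bT\ge\frac\Delta{8\varepsilon}\cdot\frac b\eta\ge\frac{c\Delta\sigma\sqrt B}{\varepsilon^3}\ge\frac{c\,d\,\Delta\sigma^2}{\varepsilon^4}.\qquad∎$$
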